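# REMOVABLE SETS IN THE SLOPE CHARACTERIZATION OF ERROR BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a lower semicontinuous function on a complete metric space, Azé and Corvellec identified the infimum of the strong slope over a slice with the best error bound constant common to all levels of the slice. We determine which sets may be left out of this infimum, for functions with no critical point in the part left out. The answer is a covering condition on the set alone, which is sufficient in every complete metric space and necessary in every complete length space. In a reflexive Banach space it holds exactly for the purely 1-unrectifiable sets, without any compactness, separability or measurability assumption. Every nonreflexive Banach space contains a closed purely 1-unrectifiable set that cannot be left out.

**Mathematics Subject Classification.** 49J52, 90C26, 49J53, 28A75, 46B10.

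*Keywords and phrases.* Error bounds, strong slope, removable sets, purely unrectifiable sets, reflexivity.

## 1. INTRODUCTION

Consider a complete metric space $(X,d)$, a lower semicontinuous function $f:X\to\mathbb R\cup\{+\infty\}$, and two levels $-\infty<\alpha<\beta\le+\infty$. The best constant in a global error bound for $f$ between these levels is
$$\sigma_{\alpha,\beta}(f):=\inf_{x\in[\alpha<f<\beta]}\frac{f(x)-\alpha}{d(x,[f\le\alpha])}.$$
The main theorem of Azé and Corvellec [3, Th. 2.1] states that
$$\inf_{[\alpha<f<\beta]}|\nabla f|=\inf_{\alpha\le\gamma<\beta}\sigma_{\gamma,\beta}(f),\tag{1}$$
where $|\nabla f|$ is the strong slope of De Giorgi, Marino and Tosques.

This formula has been carried over to nonlinear error bounds, by a change of metric [10] or of function [4], and to the Kurdyka–Łojasiewicz inequality [6]. Its local and nonlocal variants are unified in [11, 16]. These criteria ask for a slope estimate at *every* point of a region defined by inequalities on $f$ and on distances. Our question is at which points the estimate can be dispensed with, as it can on an exceptional set in the mean value inequality. A single critical point in the slice makes both sides of (1) vanish, so some information must be kept on the exceptional set. We keep only that the slope does not vanish there.

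**Definition 1.1.** A set $E\subset X$ is *removable* if
$$\inf_{[\alpha<f<\beta]\setminus E}|\nabla f|=\inf_{\alpha\le\gamma<\beta}\sigma_{\gamma,\beta}(f)\tag{2}$$
for all $f,\alpha,\beta$ as above such that $|\nabla f|>0$ on $E\cap[\alpha<f<\beta]$.

Thus (1) says that the empty set is removable. In Section 2 we introduce *thin* sets, through a condition that involves no function. We prove that thin sets are removable in every complete metric space, and that in a complete length space no other set is (Th. 2.1).

Section 3 gives this condition a geometric form. In a reflexive Banach space, the removable sets are exactly the purely 1-unrectifiable ones. Moreover, a Banach space in which all such sets are removable must be reflexive (Th. 3.1). The closest earlier results we know are those of Bate [5] and of Aliaga, Gartland, Petitjean and Procházka [2], on Lipschitz functions that are flat on a *compact* purely 1-unrectifiable set. The main difficulty here is that no compactness is available.

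Section 4 contains a local version, a criterion for metric regularity, and a strengthening, in reflexive spaces, of the Denjoy–Clarkson property of gradients obtained in [7, 15].

We follow the notation of [3] for sublevel sets, for slices, and for the open and closed neighborhoods $B_r(\cdot)$ and $\bar B_r(\cdot)$. As usual, $\inf\emptyset=+\infty$. For $x\in\operatorname{dom}f$,
$$|\nabla f|(x):=\limsup_{y\to x,\ y\ne x}\frac{(f(x)-f(y))^+}{d(x,y)},$$
with value $0$ at isolated points, and $x$ is *critical* if $|\nabla f|(x)=0$. We write $|A|$ for the Lebesgue measure of $A\subset\mathbb R$, and $\mathcal H^1$ for one-dimensional Hausdorff measure. A set $E$ is *purely 1-unrectifiable* if $\mathcal H^1(\omega(T))=0$ for every compact $T\subset\mathbb R$ and every Lipschitz map $\omega:T\to E$. For Borel sets this is the usual notion.

## 2. CHARACTERIZATION OF REMOVABLE SETS

**Definition 2.1.** A *fragment* in a metric space $D$ is a 1-Lipschitz map $\omega:T\to D$, where $T\subset\mathbb R$ is nonempty and compact. Fragments that differ by a translation of time are identified. We set
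$$\omega^-:=\omega(\min T),\qquad\omega^+:=\omega(\max T),\qquad\tau(\omega):=\max T-\min T.$$
For $s\in T$, we let $\omega_s$ be the restriction of $\omega$ to $T\cap\,]-\infty,s]$. A *gauge* is any function $g$ assigning a positive number to each fragment. Given a gauge, we set
$$C_g(\omega):=\bigcup_{s\in T}\big[s,s+g(\omega_s)\big[\,,\qquad u_g(\omega):=\big|[\min T,\max T]\setminus C_g(\omega)\big|.$$

So an interval is covered at each time $s\in T$, with a length chosen from the past only, and $u_g(\omega)$ is the time left uncovered. The set $C_g(\omega)$ is Borel, being the union of an open set and a countable set.

**Definition 2.2.** The space $D$ is *negligible* if there is $C\ge1$ with the following property: for all $h,\varepsilon>0$ there is a gauge $g$ such that
$$d(\omega^-,\omega^+)\le C\,u_g(\omega)+\varepsilon\quad\text{for every fragment }\omega\text{ with }\tau(\omega)\le h.\tag{3}$$
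A set $E\subset X$ is *thin* if every closed subset of $X$ contained in $E$ is negligible.

Negligibility is invariant under bi-Lipschitz bijections. We shall often use two simple facts. Decreasing $g$ can only increase $u_g$. Also, a gauge may be prescribed independently on fragments with different initial points.

The first proposition turns (3) into an estimate on levels. Given $\varphi:D\to\mathbb R$, call a fragment *descending* if $\varphi\circ\omega$ is nonincreasing, and set
$$\Lambda_g(\omega):=\Big|\bigcup_{s\in T}\big]\varphi(\omega(s))-g(\omega_s),\ \varphi(\omega(s))\big]\Big|.$$

**Proposition 2.1.** *Let $D$ be negligible, $\varphi:D\to\mathbb R$ be Lipschitz, and $h,\varepsilon>0$. There is a gauge $g$ such that $\Lambda_g(\omega)\le\varepsilon$ for every descending fragment with $\tau(\omega)\le h$.*

*Proof.* Let $L>0$ be a Lipschitz constant of $\varphi$. For a descending fragment,
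$$\Lambda_g(\omega)\le L\,d(\omega^-,\omega^+)+\sup g.\tag{4}$$
Set
$$m(h):=\inf_g\ \sup\{\Lambda_g(\omega):\omega\text{ descending},\ \tau(\omega)\le h\},\qquad a:=\sup_{h>0}\frac{m(h)}h.$$
By (4), $a\le L$. We must show that $a=0$.

Fix $h,\eta>0$, and a gauge $g\le\eta h$ satisfying (3) with $\varepsilon:=\eta h$. For each $b>0$, choose a gauge $g^b$ such that $\Lambda_{g^b}\le(a+\eta)b$ on the descending fragments with $\tau\le b$.

Given a fragment $\omega:T\to D$, define times $s_i\in T$ and numbers $b_i:=g(\omega_{s_i})$ by transfinite recursion. Start with $s_0:=\min T$. Let $s_{i+1}:=\min(T\cap[s_i+b_i,+\infty[)$ as long as this set is nonempty, and let $s_i:=\sup_{j<i}s_j$ at limit ordinals. The blocks $[s_i,s_i+b_i[$ are disjoint, hence countably many. They cover $T$ and lie in $C_g(\omega)$. The block containing a time $s\in T$ is determined by $\omega_s$. We may therefore define a gauge $g'$ by
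$$g'(\omega_s):=\min\big\{\eta h,\ g^{b_i}(\omega|_{T\cap[s_i,s]})\big\}\quad\text{for }s\in T\cap[s_i,s_i+b_i[\,.$$

Let $\omega$ be descending with $\tau(\omega)\le h$, and write $u:=u_g(\omega)$. The choice of $g^{b_i}$, applied to $\omega|_{T\cap[s_i,s_i+b_i]}$, gives
$$\Lambda_{g'}(\omega)\le(a+\eta)\sum_ib_i\le(a+\eta)(h-u+\eta h).$$
On the other hand, (3) and (4) give
$$\Lambda_{g'}(\omega)\le LCu+(L+1)\eta h.$$
Multiply the first inequality by $LC$ and the second by $a+\eta$, and add, so that $u$ disappears. Letting $\eta\to0$, we get $(LC+a)\,m(h)\le aLC\,h$. Since $h$ is arbitrary, $(LC+a)a\le aLC$, that is, $a=0$. □

The next statement plays the role that the variational principle has in [3].

**Proposition 2.2.** *Let $X$ be complete, $f:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, $E\subset X$ be thin, $\bar x\in\operatorname{dom}f$, and $\sigma,r>0$. Set $U:=B_r(\bar x)\cap[f\le f(\bar x)]$. If $|\nabla f|>0$ on $U\cap E$ and $|\nabla f|\ge\sigma$ on $U\setminus E$, then*
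$$\inf_{B_r(\bar x)}f\le f(\bar x)-\sigma r.$$

*Proof.* We may assume that $f$ is bounded below on $B_r(\bar x)$. Fix $0<r'<r$, $0<\lambda<1$ and $\varepsilon>0$. Let $Y:=\bar B_{r'}(\bar x)\cap[f\le f(\bar x)]$, and for $n\ge1$ let
$$F_n:=\big\{x\in Y:\ f(x)-f(y)\le(1-\tfrac1n)\,\sigma\,d(x,y)\ \text{ for all }y\in B_{1/n}(x)\big\}.$$
These sets are closed, by lower semicontinuity. They increase to
$$A:=\{x\in Y:|\nabla f|(x)<\sigma\}\subset E,$$
so each of them is negligible. Since $f$ is bounded on $Y$, it is Lipschitz on $F_n$. Let $g_n$ be the gauge given by Proposition 2.1 for $D:=F_n$, $\varphi:=f$, $h:=r'$, and the bound $\varepsilon2^{-n}/n$. For $x\in A$, let $n(x)$ be the least $n$ such that $x\in F_n$ and $|\nabla f|(x)>1/n$.

We construct points $x_i\in Y$ and strictly increasing times $s_i\le r'$ by transfinite recursion, starting from $x_0:=\bar x$ and $s_0:=0$. At each stage $i$, the set $\{s_j:j\le i\}$ will be compact, the map $s_j\mapsto x_j$ will be 1-Lipschitz, and $f(x_j)$ will be decreasing in $j$. We write $\omega^n_i$ for the restriction of this map to the times $s_j$, $j\le i$, such that $x_j\in F_n$. If there are such times, it is a descending fragment in $F_n$.

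If $s_i<r'$, choose $x_{i+1}$ with $0<d_i:=d(x_i,x_{i+1})\le r'-s_i$ and
$$\begin{aligned}\lambda\sigma d_i&\le f(x_i)-f(x_{i+1})&&\text{if }x_i\notin A,\\ d_i/n&\le f(x_i)-f(x_{i+1})<g_n(\omega^n_i)&&\text{if }x_i\in A\text{ and }n=n(x_i).\end{aligned}$$
The lower bounds are met by points arbitrarily close to $x_i$, by the definition of the slope. The upper bound holds for all sufficiently close points, because $x_i\in F_n$. Set $s_{i+1}:=s_i+d_i$.

At a limit ordinal, set $s_i:=\sup_{j<i}s_j$ and $x_i:=\lim_{j<i}x_j$. The limit exists by completeness, and $f(x_i)\le\inf_{j<i}f(x_j)$. The recursion ends at a countable ordinal $k$ with $s_k=r'$, and then $\sum_{i<k}d_i=r'$.

The intervals $]f(x_{i+1}),f(x_i)]$ are pairwise disjoint. Those with $x_i\in A$ and $n(x_i)=n$ lie in the set whose measure is $\Lambda_{g_n}(\omega^n_k)$. The corresponding $d_i$ therefore have sum at most $\varepsilon2^{-n}$. Hence $\sum_{x_i\in A}d_i\le\varepsilon$, and
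$$f(\bar x)-f(x_k)\ge\lambda\sigma\sum_{x_i\notin A}d_i\ge\lambda\sigma(r'-\varepsilon).$$
It remains to let $\varepsilon\to0$, $\lambda\to1$ and $r'\to r$. □

For the converse, we assume that $X$ is *coherent* in the sense of [3, Def. 5.1 and (12)]:
$$d(y,\bar B_r(x))\le(d(x,y)-r)^+\quad\text{for all }x,y\in X\text{ and }r\ge0.\tag{5}$$
Length spaces, and in particular convex subsets of normed spaces, are coherent.

**Proposition 2.3.** *Let $X$ be complete and coherent, and let $D\subset X$ be closed and not negligible. There are $\theta>0$ and a 1-Lipschitz function $f:X\to[0,+\infty[$ such that $|\nabla f|\ge\theta$ on $[f>0]$, $|\nabla f|\ge1$ on $[f>0]\setminus D$, and $\sigma_{0,+\infty}(f)<1$.*

*Proof.* There are $h,\varepsilon>0$ for which no gauge on $D$ satisfies (3) with $C=1$. Since gauges can be chosen separately for each initial point, there is $x_0\in D$ such that every gauge $g$ admits a fragment $\omega$ with
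$$\omega^-=x_0,\qquad\tau(\omega)\le h,\qquad d(x_0,\omega^+)>u_g(\omega)+\varepsilon.$$
For such a fragment, some multiple $R\le h$ of $\varepsilon/2$ satisfies
$$u_g(\omega)+\varepsilon/2<R\le d(x_0,\omega^+).\tag{6}$$
One value of $R$ serves for all gauges. Indeed, otherwise each of the finitely many values would fail for some gauge, and all would fail for the minimum of these gauges.

Fix this $R>0$, and set
$$S:=\{x\in X:d(x_0,x)\ge R\},\qquad\theta:=\min\{\tfrac12,\tfrac{\varepsilon}{4h}\},\qquad c_g(\omega):=\theta\tau(\omega)+(1-\theta)u_g(\omega).$$
Let $V:=0$ on $S$ and, for $z\in D$,
$$V(z):=\sup_g\ \inf_{\omega^-=z}\big(c_g(\omega)+d(\omega^+,S)\big),$$
where $\omega$ ranges over fragments in $D$. We have $\theta d(z,S)\le V(z)\le d(z,S)$, so the two definitions agree on $D\cap S$. Define
$$f(x):=\inf_{z\in D\cup S}\big(V(z)+d(x,z)\big).$$
This function is 1-Lipschitz, $f\le V$ on $D\cup S$, and $f\ge\theta d(\cdot,S)$. Thus $[f\le0]=S$. By (6), $f(x_0)\le R-\varepsilon/4<d(x_0,S)$, so that $\sigma_{0,+\infty}(f)<1$.

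To estimate the slope, let $m_r(x):=\inf_{\bar B_r(x)}f$. By (5),
$$m_r(x)\le f(y)+(d(x,y)-r)^+\quad\text{for all }x,y\in X.\tag{7}$$
In particular, $m_r$ is 1-Lipschitz. We claim that
$$m_r(z)\le V(z)-\theta r\quad\text{if }z\in D\text{ and }d(z,S)>r.\tag{8}$$

Let $\eta>0$. For each $z'\in D$, choose a gauge $g_{z'}$ that realizes the supremum defining $V(z')$ within $\eta$. We define a gauge $g$ on the fragments $\omega$ with $\min T=0$ and $\omega^-=z$. If $\tau(\omega)<r$, let $g(\omega):=r-\tau(\omega)$. Otherwise, let
$$s:=\min(T\cap[r,+\infty[),\qquad z':=\omega(s),\qquad\omega':=\omega|_{T\cap[s,+\infty[},\qquad g(\omega):=g_{z'}(\omega').$$
In the first case, (7) with $y\in S$ gives
$$c_g(\omega)+d(\omega^+,S)\ge\theta\tau(\omega)+d(z,S)-\tau(\omega)\ge\theta r+d(z,S)-r\ge\theta r+m_r(z).$$
In the second case the interval $[r,s[$ is uncovered and $d(z,z')\le s$, so (7) gives
$$c_g(\omega)+d(\omega^+,S)\ge\theta r+(s-r)+V(z')-\eta\ge\theta r+m_r(z)-\eta.$$
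This proves (8).

Now let $x\notin S$, $0<2r<d(x,S)$, and $z\in D\cup S$. If $d(x,z)\ge r$, then (7) yields $m_r(x)\le V(z)+d(x,z)-r$. If $d(x,z)<r$, then (8) applies to $z$ and yields $m_r(x)\le V(z)+d(x,z)-\theta r$. Hence $m_r(x)\le f(x)-\theta r$, and $m_r(x)\le f(x)-r$ when $r\le d(x,D)$. The slope estimates follow on letting $r\to0$. □

These propositions combine into our first main result.

**Theorem 2.1.** *Let $X$ be complete and $E\subset X$.*

(a) *If $E$ is thin, then it is removable. That is, for every lower semicontinuous $f:X\to\mathbb R\cup\{+\infty\}$ and all $-\infty<\alpha<\beta\le+\infty$ such that $E\cap[\alpha<f<\beta]$ contains no critical point,*
$$\inf_{[\alpha<f<\beta]\setminus E}|\nabla f|=\inf_{[\alpha<f<\beta]}|\nabla f|=\inf_{\alpha\le\gamma<\beta}\sigma_{\gamma,\beta}(f).$$

(b) *If $X$ is coherent and $E$ is not thin, then $E$ is not removable, and (2) already fails for a 1-Lipschitz function with no critical point in the slice.*

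*Proof.* (a) The first quantity is at least the second, which is at least the third by [3, Prop. 2.1]. Let $\sigma>0$ be a real number not exceeding the first. Let $\alpha\le\gamma<\beta$, let $x\in[\gamma<f<\beta]$, and let $r$ be a real number with $0<r\le d(x,[f\le\gamma])$. The set $B_r(x)\cap[f\le f(x)]$ lies in $[\gamma<f<\beta]$, so Proposition 2.2 gives
$$\gamma\le\inf_{B_r(x)}f\le f(x)-\sigma r.$$
Thus $\sigma_{\gamma,\beta}(f)\ge\sigma$.

(b) Apply Proposition 2.3 to a closed subset of $E$ that is not negligible, and take $\alpha:=0$, $\beta:=+\infty$. □

**Remark 2.1.** (a) For $E=\emptyset$ we recover (1). In general, no uniform lower bound on the slope is assumed on $E$. Such a bound is part of the conclusion.

(b) Coherence cannot be omitted in part (b). On a Cantor set $X\subset\mathbb R$ of positive measure, every nonempty slice contains a local minimum point, so $X$ is removable in itself. It is not thin, by Proposition 3.1 below.

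(c) Transfinite descent is a known substitute for the variational principle; see [12], or the use of Zorn's lemma in [6, Th. 2]. The word "gauge" comes from the Henstock–Kurzweil integral. Dependence on the past only, and the value function in Proposition 2.3, are borrowed from differential games.

## 3. THE REFLEXIVE CASE

One implication between thinness and unrectifiability holds in every space.

**Proposition 3.1.** *Let $T\subset\mathbb R$ be compact, and let $\omega:T\to X$ satisfy, for some constant $C$,*
$$d(\omega(s),\omega(t))\le C\,\big|[s,t]\setminus T\big|\quad\text{for all }s<t\text{ in }T.\tag{9}$$
*Then $\mathcal H^1(\omega(T))=0$. Consequently, thin sets are purely 1-unrectifiable.*

*Proof.* The Lipschitz function $\psi(s):=|[\min T,s]\setminus T|$ has zero derivative almost everywhere on $T$, so $|\psi(T)|=0$. By (9), $\omega(T)$ is a Lipschitz image of $\psi(T)$, hence is $\mathcal H^1$-null.

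Now let $\omega$ be a Lipschitz map from a compact set $T$ into a thin set. After rescaling time, $\omega$ is a fragment in the negligible set $\omega(T)$. Apply (3) to its restriction to $T\cap[s,t]$. Every gauge covers the domain of a fragment, and $\varepsilon$ is arbitrary, so (9) holds. □

For the next two propositions, $Z$ is a reflexive Banach space, $D\subset Z$ is nonempty and closed, and $\theta\in\,]0,1[$ is fixed. We use three standard facts (see [13, 17]):

- $Z$ has an equivalent norm that is Fréchet differentiable away from $0$;
- a continuous convex function on $Z^*$ is Fréchet differentiable on a dense set;
- a continuous convex function that is Fréchet differentiable everywhere is of class $C^1$.

It is convenient to work with curves. Let $\Gamma(x,h)$ be the set of 1-Lipschitz maps $\omega:[0,h]\to Z$ with $\omega(0)=x$. Gauges are now positive functions of such curves, and only the times spent in $D$ give rise to intervals:
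$$C_g(\omega):=\bigcup_{\omega(s)\in D}\big[s,s+g(\omega_s)\big[\,,\qquad c_g(\omega):=\theta h+(1-\theta)\big|[0,h]\setminus C_g(\omega)\big|.$$
We have $\theta h\le c_g(\omega)\le h$, and decreasing $g$ can only increase $c_g$.

Gauges can be concatenated. Suppose that each $\omega\in\Gamma(x,h)$ is given a finite subdivision $0=s_0<\dots<s_m=h$ and gauges $g_0,\dots,g_{m-1}$, in such a way that $s_{i+1}$ and $g_i$ are determined by $\omega_{s_i}$. Let $\omega^i$ be the piece of $\omega$ on $[s_i,s_{i+1}]$, translated so as to start at time $0$. Set
$$g(\omega_s):=\min\{g_i(\omega^i_{s-s_i}),\ s_{i+1}-s\}\quad\text{for }s_i\le s<s_{i+1},$$
and $g:=1$ on all other curves. This defines a gauge, and
$$c_g(\omega)\ge\sum_ic_{g_i}(\omega^i)\quad\text{for all }\omega\in\Gamma(x,h).\tag{10}$$

A *link* is a triple $(x,y,h)$ with $h>0$ and $\|y-x\|\le h$. Its *length* is $\|y-x\|$, its *duration* is $h$, and its *price* is
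$$a(x,y,h):=\sup_g\ \inf_{\omega\in\Gamma(x,h)}\big(c_g(\omega)+\|\omega(h)-y\|\big)\ \ge\ \theta h.$$
In this definition the target $y$ is fixed before the gauge. The next proposition allows the endpoint to depend on the gauge. It is the step that replaces compactness.

**Proposition 3.2.** *Let $w:Z\to\mathbb R$ be 1-Lipschitz and $\delta>0$. Assume that*
$$w(y)-w(x)\le a(x,y,h)\tag{11}$$
*for every link of duration at most $\delta$. Then, for all $x\in Z$ and $h,\varepsilon>0$, there is a gauge $g$ such that*
$$w(\omega(h))-w(x)\le c_g(\omega)+\varepsilon\quad\text{for all }\omega\in\Gamma(x,h).$$
*In particular, (11) holds for every link.*

*Proof.* For $p\in Z^*$ and $\omega\in\Gamma(x,h)$, set
$$J_g(p,\omega):=\langle p,\omega(h)-x\rangle+w(\omega(h))-w(x)-c_g(\omega),$$
and define
$$H(p):=\sup_{x\in Z,\ 0<h\le\delta}\ \frac1h\ \inf_g\ \sup_{\omega\in\Gamma(x,h)}J_g(p,\omega).$$
The function $H$ is finite and 1-Lipschitz. It is also convex, because the convex functions $\sup_\omega J_g(\cdot,\omega)$ form a downward directed family: take the minimum of two gauges.

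It suffices to prove that $H(0)\le0$. Indeed, we can then cut $[0,h]$ into $m$ equal parts of length at most $\delta$, choose for each piece a gauge with $J_{g_i}(0,\cdot)\le\varepsilon/m$, and use (10). The last assertion follows because $w$ is 1-Lipschitz.

By density and continuity, it is enough to show that $H(p)\le\|p\|_*$ at each point $p$ of Fréchet differentiability of $H$. Let $v:=H'(p)$. By reflexivity $v\in Z$, and $\|v\|\le1$. Let $\|\cdot\|_0$ be a Fréchet differentiable norm with $\|\cdot\|_0\le\|\cdot\|\le M\|\cdot\|_0$. Fix $\eta>0$, and choose $t\in\,]0,1]$ such that
$$H(p+t\xi)\le H(p)+t\langle\xi,v\rangle+t\eta\quad\text{whenever }\|\xi\|_*\le1.\tag{12}$$
Then choose $x\in Z$ and $0<h\le\delta$ such that
$$\sup_{\omega\in\Gamma(x,h)}J_g(p,\omega)>h\,(H(p)-t\eta)\quad\text{for every gauge }g.\tag{13}$$

We construct a gauge that forces the nearly optimal curves in (13) to end near $y:=x+hv$. The function
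$$N(z):=\big(\eta^2h^2+\|z\|_0^2\big)^{1/2}$$
is of class $C^1$, with $\|N'\|_*\le1$. Let $b(z)$ be the supremum of the $b\in\,]0,1]$ such that the oscillation of $N'$ on $B_b(z)$ is at most $\eta$. The function $b$ is positive and 1-Lipschitz.

For $\omega\in\Gamma(x,h)$, the curve $z(s):=\omega(s)-x-sv$ is 2-Lipschitz. Set
$$s_0:=0,\qquad s_{i+1}:=\min\{h,\ s_i+b(z(s_i))/3\},\qquad h_i:=s_{i+1}-s_i,\qquad\xi_i:=N'(z(s_i)).$$
The time $h$ is reached in finitely many steps, since $b$ has a positive minimum on the compact set $z([0,h])$. By the choice of $b$,
$$N(z(s_{i+1}))-N(z(s_i))\le\langle\xi_i,z(s_{i+1})-z(s_i)\rangle+2\eta h_i.$$
By the definition of $H$, there is a gauge $g_i$, depending only on $\omega(s_i)$, $h_i$ and $\xi_i$, such that
$$J_{g_i}(p+t\xi_i,\cdot)\le h_i\big(H(p+t\xi_i)+t\eta\big)\quad\text{on }\Gamma(\omega(s_i),h_i).$$
Combining the last two inequalities with (12), we get
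$$J_{g_i}(p,\omega^i)+t\big(N(z(s_{i+1}))-N(z(s_i))\big)\le h_i\big(H(p)+4t\eta\big).$$
Let $g^*$ be the concatenated gauge. We sum over $i$, using (10), $N(0)=\eta h$ and $N\ge\|\cdot\|_0$, and obtain
$$J_{g^*}(p,\omega)+t\|\omega(h)-y\|_0\le h\big(H(p)+5t\eta\big)\quad\text{for all }\omega\in\Gamma(x,h).\tag{14}$$

Now let $g$ be any gauge. Applying (13) to $\min\{g,g^*\}$, we find a curve $\omega$ for which both $J_g(p,\omega)$ and $J_{g^*}(p,\omega)$ exceed $h(H(p)-t\eta)$. By (14), $\|\omega(h)-y\|\le6M\eta h$. The lower bound on $J_g(p,\omega)$ then yields
$$c_g(\omega)+\|\omega(h)-y\|\le w(y)-w(x)+h\big(\|p\|_*-H(p)+(12M+1)\eta\big).$$
The right-hand side does not depend on $g$, so it bounds $a(x,y,h)$. Comparing with (11), we obtain $H(p)\le\|p\|_*+(12M+1)\eta$. Since $\eta$ is arbitrary, the proof is complete. □

**Proposition 3.3.** *A closed, purely 1-unrectifiable subset $D$ of a reflexive Banach space $Z$ is negligible, with $C=1$.*

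*Proof.* Call a link *active* if its price is smaller than its length. If $(x,y,h)$ is active, then $d(x,D)\le h$, since otherwise $c_g=h$ on $\Gamma(x,h)$. We first show that there is no active link.

A *$\delta$-chain* is a finite sequence of consecutive steps. Each step is either a link of duration at most $\delta$, or a *jump* between two arbitrary points, whose price is its length. The price of the chain is the sum of the prices of its steps. The length of a chain is at most its price divided by $\theta$.

For fixed $x$, let $w(y)$ be the infimum of the prices of the $\delta$-chains from $x$ to $y$. Then $w(x)=0$. Appending a jump or a link to a chain shows that $w$ satisfies the assumptions of Proposition 3.2. Hence $w(y)\le a(x,y,h)$ for every link $(x,y,h)$. In other words, for every $\delta>0$, any link can be replaced by a $\delta$-chain with the same endpoints, at an arbitrarily small increase in price. We may take all links of the new chain to be active, turning the others into jumps.

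Suppose that $a(x,y,h)<\|x-y\|-\kappa$ for some link and some $\kappa>0$. Let $P_0$ consist of this link. For $k\ge1$, form $P_k$ from $P_{k-1}$ by keeping the jumps and replacing each link by a $(1/k)$-chain whose links are active. Take the increases in price small enough to preserve the following finitely many strict inequalities:

- the price of $P_k$ is less than $\|x-y\|-\kappa$;
- for each link of an earlier chain, the part of $P_k$ issued from it has a price smaller than the length of that link.

Regard $P_k$ as a polygonal line, of length $L_k\le\|x-y\|/\theta$. For $m\ge k\ge1$, the line $P_m$ lies within $1/(k\theta)$ of the compact set $P_k$. So the union of these lines is totally bounded. Parametrize $P_k$ with constant speed by $\omega^k:[0,1]\to Z$. By the Arzelà–Ascoli theorem, along a subsequence $L_k\to L$ and $\omega^k$ converges uniformly to an $L$-Lipschitz curve $\omega$ from $x$ to $y$.

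Let $T:=\omega^{-1}(D)$ and $T_\eta:=\{s:d(\omega(s),D)\le\eta\}$. The links of $P_k$ lie within $2/k$ of $D$. So, for $\eta>0$ and large $k$ in the subsequence, their parameters belong to $T_\eta$. The jumps of $P_k$ then have total length at least $L_k(1-|T_\eta|)$, and this total length is at most the price of $P_k$. Letting $k\to\infty$ and then $\eta\to0$, we get
$$L(1-|T|)\le\|x-y\|-\kappa.$$
But $\mathcal H^1(\omega(T))=0$, so
$$\|x-y\|\le\mathcal H^1(\omega([0,1]))\le L(1-|T|),$$
a contradiction.

Thus no link is active, whatever the value of $\theta$, and every 1-Lipschitz function satisfies (11). Given $h,\varepsilon>0$, choose $\theta$ with $\theta h\le\varepsilon/2$. For each $x\in D$, Proposition 3.2 applied to $w:=\|\cdot-x\|$ gives a gauge $g_x$ on curves such that
$$\|\omega(h)-x\|\le\big|[0,h]\setminus C_{g_x}(\omega)\big|+\varepsilon\quad\text{for all }\omega\in\Gamma(x,h).\tag{15}$$

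For a fragment $\omega:T\to D$ with $\min T=0$, let $\tilde\omega$ be its extension to $[0,\max T]$ that is affine on each gap of $T$. Set $g(\omega):=g_{\omega^-}(\tilde\omega)$. For $s\in T$, the extension of $\omega_s$ is $\tilde\omega|_{[0,s]}$. If $\tau(\omega)\le h$, prolong $\tilde\omega$ to $[0,h]$ by the constant $\omega^+\in D$. The covered times of this curve include $C_g(\omega)$ and $[\max T,h]$. So (15) gives (3) with $C=1$. □

Reflexivity cannot be weakened in this result.

**Proposition 3.4.** *Every nonreflexive Banach space $Z$ contains a closed, separable, purely 1-unrectifiable set that is not removable.*

*Proof.* Let $p\in Z^*$ have norm one. The set $\{z:\langle p,z\rangle=1,\ \|z\|\le2\}$ contains a translate of a ball of the nonreflexive space $\ker p$, so it is not relatively weakly compact. A bounded set that is bounded away from $0$ and is not relatively weakly compact contains a basic sequence [1, Th. 1.5.6]. Let $(e_n)$ be such a sequence, and let $K$ bound the norms of the associated projections $\Pi_n$. Let $E$ be the set of vectors $\sum a_ne_n$ in the closed linear span of $(e_n)$ such that $na_n\in\mathbb Z$ for all $n$. This set is closed and separable.

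Let $\omega:T\to E$ be a fragment. The map $\Pi_n\circ\omega$ is $K$-Lipschitz with values in a lattice, so it changes only across finitely many gaps of $T$. Therefore
$$\|\Pi_n\omega(t)-\Pi_n\omega(s)\|\le K\,\big|[s,t]\setminus T\big|\quad\text{for all }s<t\text{ in }T.$$
Letting $n\to\infty$ gives (9). By Proposition 3.1, $E$ is purely 1-unrectifiable.

Consider $f:=3\,d(\cdot,E)-\langle p,\cdot\rangle$. Outside $E$, we have $|\nabla f|\ge3-1=2$. For $x\in E$, we have $f(y)\ge f(x)-\|y-x\|$ for all $y$, and $f(x+e_n/n)=f(x)-1/n$. Hence $1/2\le|\nabla f|(x)\le1$. Take $\alpha:=-1$ and $\beta:=+\infty$, so that the slice contains $0\in E$. The left-hand side of (2) is then at least $2$, while the right-hand side is at most $1$ by (1). □

We arrive at our second main result.

**Theorem 3.1.** (a) *Let $X$ be a complete metric space that admits a bi-Lipschitz embedding into a reflexive Banach space. Then every purely 1-unrectifiable set $E\subset X$ is thin. Consequently, (2) holds for every lower semicontinuous $f$ with no critical point in $E\cap[\alpha<f<\beta]$.*

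(b) *If moreover $X$ is coherent, for instance a closed convex subset of a reflexive Banach space, then a subset of $X$ is removable if and only if it is purely 1-unrectifiable.*

(c) *A Banach space is reflexive if and only if all its purely 1-unrectifiable subsets are removable.*

*Proof.* The embedding maps a closed subset of $X$ contained in $E$ onto a closed, purely 1-unrectifiable set. So (a) follows from Proposition 3.3, the bi-Lipschitz invariance of negligibility, and Theorem 2.1(a). For (b), use in addition Theorem 2.1(b) and Proposition 3.1. Assertion (c) follows from (a) and Proposition 3.4. □

**Remark 3.1.** (a) The lattice $\{(a_n)\in\ell^q:na_n\in\mathbb Z\text{ for all }n\}$ is purely 1-unrectifiable for $1\le q<\infty$, by the proof of Proposition 3.4. It is complete and nowhere locally compact, hence not a countable union of compact sets. It is removable for $q>1$, and not for $q=1$.

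(b) The passage to the limit in the proof of Proposition 3.3 is the compactness argument of [5] and [2, Lem. 2.5]. There, the ambient set is compact. Here, the compact set has to be constructed, and Proposition 3.2 makes this possible. Compactness also underlies the curves of descent of [14]. An example in [18, Ex. 3.7] shows that such curves can fail to exist without it.

(c) The use of $N'$ to keep a curve near a line is in the spirit of proximal aiming [9]. Basic sequences of the type used in Proposition 3.4 go back to Singer's work on reflexivity [19].

(d) In a nonreflexive Banach space, Theorem 2.1 still characterizes the removable sets. We do not have a description of them there as simple as that of Theorem 3.1.

## 4. LOCAL RESULTS AND CONSEQUENCES FOR DIFFERENTIABLE MAPS

Since Proposition 2.2 is local, it also extends [3, Th. 5.1].

**Theorem 4.1.** *Let $X$ be complete, $f:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, $-\infty<\alpha<\beta\le+\infty$, $U\subset[f\le\alpha]$, and $\rho>0$. Set $W:=B_{2\rho}(U)\cap[\alpha<f<\beta]$. If $E$ is thin and $E\cap W$ contains no critical point, then*
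$$\inf_{\alpha\le\gamma<\beta}\ \inf_{x\in\bar B_\rho(U)\cap[\gamma<f<\beta]}\frac{f(x)-\gamma}{d(x,[f\le\gamma])}\ \ge\ \inf_{W\setminus E}|\nabla f|.$$

*Proof.* For such $\gamma$ and $x$, we have $0<r:=d(x,[f\le\gamma])\le\rho$. Hence $B_r(x)\cap[f\le f(x)]\subset W$. For every real $\sigma>0$ not exceeding the right-hand side, Proposition 2.2 gives $\gamma\le f(x)-\sigma r$. □

In the next result the derivative need not be continuous, so the bound assumed outside $E$ cannot be extended to $E$ by a limit.

**Corollary 4.1.** *Let $X$ be a reflexive Banach space, $Y$ be a Banach space, $E\subset X$ be purely 1-unrectifiable, and $\sigma>0$. Let $F:X\to Y$ be continuous and Gâteaux differentiable. Assume that $F'(x)$ is onto for $x\in E$, and that $F'(x)(\bar B_1(0))\supset\bar B_\sigma(0)$ for $x\notin E$. Then*
$$\sigma\,d(x,F^{-1}(z))\le\|F(x)-z\|\quad\text{for all }x\in X\text{ and }z\in Y.$$

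*Proof.* Let $f:=\|F(\cdot)-z\|$. If $f(x)>0$ and $F'(x)u=(z-F(x))/f(x)$, then $f(x+tu)=f(x)-t+o(t)$ as $t\searrow0$. Thus $|\nabla f|(x)\ge1/\|u\|$. So the slope is positive on $[f>0]$, and at least $\sigma$ on $[f>0]\setminus E$. Apply Theorem 3.1 with $\alpha:=0$ and $\beta:=+\infty$. □

The last consequence requires no assumption on critical points.

**Corollary 4.2.** *Let $\Omega$ be an open subset of a reflexive Banach space $X\ne\{0\}$, let $f:\Omega\to\mathbb R$ be Fréchet differentiable, and let $G\subset X^*$ be open. If $A:=(f')^{-1}(G)$ is nonempty, then it meets some Lipschitz curve in a set of positive $\mathcal H^1$ measure.*

*Proof.* Otherwise, $A$ is purely 1-unrectifiable, hence thin. Take $x_0\in A$, $p_0:=f'(x_0)$, and $\sigma>0$ with $B_{4\sigma}(p_0)\subset G$. Set $A_0:=(f')^{-1}(B_\sigma(p_0))$.

For $p\in B_\sigma(p_0)$, the slope of $f-p$ is less than $2\sigma$ on $A_0$ and at least $3\sigma$ on $\Omega\setminus A$. Suppose that $f-p$ had no critical point near some $x\in A_0$. Proposition 2.2, applied in a closed ball around $x$ with $r\to0$, would then give $|\nabla(f-p)|(x)\ge3\sigma$, which is false. So the subset $[f'=p]$ of $A_0$ is dense in $A_0$.

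Choose $p,q\in B_\sigma(p_0)$ and $e\in X$ with $\langle p-q,e\rangle\ne0$, and $r>0$ with $B_{2r}(x_0)\subset\Omega$. On the closure of $A_0\cap B_r(x_0)$, the function $\langle f'(\cdot),e\rangle$ is a pointwise limit of continuous difference quotients. By Baire's theorem, it has a point of continuity relative to that set. This is impossible, since it takes each of the two values $\langle p,e\rangle$ and $\langle q,e\rangle$ on a dense subset. □

**Remark 4.1.** For $X=\mathbb R^n$, Buczolich [7] proved that $\mathcal H^1(A)>0$, and refinements were given by Holický, Malý, Weil and Zajíček [15]. Buczolich also showed that $A$ can have zero Lebesgue measure when $n=2$ [8]. Corollary 4.2 places a set of positive length on a single Lipschitz curve, and holds in every reflexive space.
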